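\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,enumerate,cite,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\def\tr{\mathop{\rm Tr}\nolimits}

\title{\LARGE \bf An Aizerman Principle for Open Quantum Systems with Asymptotically Even Sector Bounded Hamiltonian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats open quantum systems with finitely many modes, linear coupling operators and a nonlinear perturbation of a quadratic Hamiltonian. The perturbation has a smooth Weyl symbol whose derivatives of order two and higher are bounded, and whose gradient is sector bounded and asymptotically odd. It need not be small or analytic, and the environment may act on a single mode. Two properties of this class are shown to be decided exactly by its quadratic members. First, each system in the class admits an open loop coherent input which brings all initial states to a common limit along a sequence of times if and only if every quadratic member is stable. Second, at positive temperature, each system makes all states faithful in any positive time if and only if every quadratic member satisfies the Kalman rank condition. As a consequence, at positive temperature the quantum Popov condition gives a unique stationary state, which attracts states of finite energy exponentially in trace norm. For vacuum inputs this can fail, but a suitable periodic input of arbitrarily small amplitude gives exponential convergence to a unique periodic solution.
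\end{abstract}

\section{Introduction} \label{sec:intro}
The starting point of this paper is the Popov condition of James, Petersen and Ugrinovskii \cite{JPU}. It guarantees that a linear quantum system stays mean square stable under every quadratic Hamiltonian perturbation in a given sector. Our main contribution is to show that stability of this family of linear systems has an exact meaning for a large class of nonlinear perturbations in the same sector. It is equivalent to the possibility of resetting each of the nonlinear systems through its existing input ports. The same method gives a rank test for irreducibility, and it turns the Popov condition into a criterion for convergence of the quantum state.

Aizerman's conjecture asserted that a classical Lur'e system is globally asymptotically stable whenever all linear gains in its sector are stabilizing. It is false; e.g., see \cite{Fitts}. The Popov criterion is a stronger hypothesis under which the conclusion does hold. The quantum small gain and Popov theorems of \cite{PUJ,JPU,Pet,SVP} conclude that second moments are bounded. For a nonlinear system, this leaves open whether the initial state is forgotten, which is the natural counterpart of global asymptotic stability.

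That question is usually approached through irreducibility of the quantum Markov semigroup. General criteria are given in \cite{FM,FG1}, and the Gaussian case is studied in \cite{FG2}. To apply the general criteria, one must exclude common invariant subspaces of unbounded operators. For the quantum Fokker--Planck equation, stationary states are studied in \cite{AFN} for strictly subquadratic perturbations of the potential, and exponential convergence is proved in \cite{AGG} for small perturbations. In those two papers the environment acts on every mode. Here it may act on one mode of a network. The perturbation may involve any number of noncommuting variables, and may grow as fast as the nominal Hamiltonian.

We assume throughout that the perturbation is smooth with bounded derivatives of order two and higher, and that its gradient is sector bounded and odd up to a sublinear term. Theorem \ref{T1} is the equivalence described above. Theorem \ref{T2} shows that at positive temperature the Kalman condition for the linear family is necessary and sufficient for all of the nonlinear systems to make every state faithful at once. Neither theorem uses a Lyapunov function. Theorems \ref{T3} and \ref{T4} add the Popov condition and obtain exponential convergence, at positive temperature and under a weak periodic input respectively. Their rates are not explicit.

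Several ingredients are borrowed. We average the nonlinearity by a fast input, as in classical dither \cite{ZS} and dynamical decoupling \cite{VKL}. We work in a frame which follows a classical trajectory \cite{Hepp}, and generate new control directions by large excursions \cite{JK}. The step which yields an Aizerman type conclusion is Lemma \ref{Lsel}. A statistical linearization \cite{Cau} of a sector bounded gradient satisfies the sector inequality on average. A minimax argument shows that the closed convex hull of these linearizations meets the sector itself.

Section \ref{sec:systems} sets up the dynamics and Section \ref{sec:pert} studies the perturbations. Section \ref{sec:main} proves the two equivalences, and Section \ref{sec:popov} applies them under the Popov condition. Section \ref{sec:example} gives an example, and Section \ref{sec:concl} concludes.

\section{Quantum Systems} \label{sec:systems}
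Let $x=(q_1,\dots,q_n,p_1,\dots,p_n)^T$ be the quadratures of $n$ modes, so that $[x_j,x_l]=i\Theta_{jl}$ with $\Theta=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The letter $x$ also denotes a point of $\mathbb{R}^{2n}$. We take $S=I$ and $L=Nx$, where $N$ is a complex matrix with any number of rows. The generator is
\[
\mathcal{G}(X)=i[H,X]+\tfrac12\sum_j\left(L_j^*[X,L_j]+[L_j^*,X]L_j\right),
\]
and states obey the dual equation $\dot\rho=\mathcal{G}_*\rho$. A state is \emph{faithful} if its kernel is zero. We put
\[
\Gamma={\rm Im}(N^\dagger N),\qquad D=\Theta\,{\rm Re}(N^\dagger N)\,\Theta^T.
\]
The displacement $W(v)$ satisfies $W(v)^*xW(v)=x+v$, and we write $\mathcal{T}_v\rho=W(v)\rho W(v)^*$.

Let $\Lambda=1+\sum_ja_j^*a_j$, and let $\Pi_R$ be its spectral projection onto $[1,R]$. We call $\tr\Lambda\rho$ the energy of $\rho$. Besides the trace norm $\|\cdot\|_1$, we use
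\[
\|\sigma\|_{\Lambda^l}=\|\Lambda^{l/2}\sigma\Lambda^{l/2}\|_1,\qquad l=0,1,2,\dots
\]
An operator is \emph{regular} if all of these norms are finite. We have
\begin{equation}\label{tail}
\|\sigma-\Pi_R\sigma\Pi_R\|_{\Lambda^l}\le 2R^{-1/2}\|\sigma\|_{\Lambda^{l+1}}.
\end{equation}
Hence closed balls for $\|\cdot\|_\Lambda$ are compact in trace norm, and so is the set $\mathcal{E}_R$ of states of energy at most $R$. Strong convergence of channels means pointwise convergence in trace norm. Since channels are contractions, it is uniform on compact sets.

Let $S^l$ be the space of smooth functions $b$ on $\mathbb{R}^{2n}$ with $|\partial^\alpha b(x)|\le C_\alpha(1+|x|)^l$ for all $\alpha$. Let $b^w$ be the Weyl quantization of $b$. We use three standard facts; e.g., see \cite{Zw}.
\begin{enumerate}[(F1)]
\item If $b\in S^l$ and $s\in\mathbb{R}$, then $\Lambda^sb^w\Lambda^{-s-l/2}$ is bounded in terms of finitely many $C_\alpha$.
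\item If $h$ or $b$ is a polynomial of degree at most two, then $i[h^w,b^w]$ has symbol $\nabla b^T\Theta\nabla h$. The dissipative part of $\mathcal{G}(b^w)$ has symbol $\nabla b^T\Theta\Gamma x+\frac12\tr(D\nabla^2b)$. Also, $W(v)^*b^wW(v)=b(\cdot+v)^w$.
\item If $b\ge0$ has second derivatives in $S^1$, then $b^w\ge-c\Lambda^{1/2}$, with $c$ controlled by their bounds. Indeed, the convolution of $b$ with the vacuum Wigner function has a nonnegative quantization, and it differs from $b$ by an element of $S^1$.
\end{enumerate}

A real symbol $h(t,x)$, $0\le t\le T$, is \emph{admissible} if it is measurable in $t$, $h(t,0)=0$, and $\nabla h(t,\cdot)$ is bounded in $S^1$. Let $H=h^w$. The \emph{truncated} system has the bounded coefficients $\Pi_RH\Pi_R$ and $\Pi_RL_j\Pi_R$.

\begin{lemma}\label{Lwp}
Let $h$ be admissible.
\begin{enumerate}[(a)]
\item As $R\to\infty$, the truncated evolutions converge strongly to channels $\Phi_t$. For a regular state $\rho$, the convergence holds in every norm $\|\cdot\|_{\Lambda^l}$, and $\Phi_t\rho$ is the only solution of $\dot\rho=\mathcal{G}_*\rho$ starting at $\rho$ which is bounded in all these norms. For the full and truncated evolutions,
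\begin{equation}\label{mom}
\tr\Lambda^l\Phi_t\rho\le e^{C_lt}\tr\Lambda^l\rho,
\end{equation}
where $C_l$ depends only on $N$ and the bounds on $h$.
\item If $h_j$ are admissible with common bounds and $\int_0^t(h_j-h)(s,x)ds\to0$ for all $t,x$, then the corresponding channels $\Phi^j_t$ converge strongly to $\Phi_t$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:}
(a) The operator $[H,\Lambda]$ has symbol in $S^2$, and $[\Lambda,L_j]$ is linear. Since $\Pi_R$ commutes with $\Lambda$, (F1) gives
\begin{align*}
\mathcal{G}^R(\Lambda^l)&=\Pi_R\Big(i[H,\Lambda^l]+{\rm Re}\sum_jL_j^*\Pi_R[\Lambda^l,L_j]\Big)\Pi_R\\
&\le C_l\Lambda^l
\end{align*}
for the truncated generator. This proves (\ref{mom}) uniformly in $R$. Also by (F1),
\[
\|(\mathcal{G}^R_*-\mathcal{G}_*)\sigma\|_1\le cR^{-1}\|\sigma\|_{\Lambda^4}.
\]
Duhamel's formula now shows that the truncated solutions with a regular initial state are Cauchy in trace norm, uniformly in $t$. By (\ref{tail}) and (\ref{mom}) they converge in every weighted norm, so the limit solves the equation. Density gives the channels $\Phi_t$.

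Let $\sigma(t)$ be any absolutely continuous path which is bounded in $\|\cdot\|_{\Lambda^4}$. Duhamel's formula for the truncated system, followed by $R\to\infty$, gives
\begin{equation}\label{duh}
\|\sigma(t)-\Phi_t\sigma(0)\|_1\le\int_0^t\|\dot\sigma-\mathcal{G}_*\sigma\|_1ds.
\end{equation}
This proves uniqueness.

(b) The symbols $b_j(t)=\int_0^t(h_j-h)ds$ are bounded and uniformly Lipschitz in $t$ with values in $S^2$. By the Arzel\`a--Ascoli theorem they tend to zero in $S^3$, uniformly in $t$. For a regular solution $\rho(t)=\Phi_t\rho$, put $\sigma_j=\rho-i[b_j^w,\rho]$. Then
\[
\dot\sigma_j-\mathcal{G}^j_*\sigma_j=i\mathcal{G}^j_*[b_j^w,\rho]-i[b_j^w,\mathcal{G}_*\rho].
\]
By (F1), this expression and $\sigma_j-\rho$ tend to zero in trace norm, uniformly in $t$. Apply (\ref{duh}) to $\Phi^j$ and use density. \hfill$\Box$

\subsection{Inputs and Linear Systems}
Placing the input fields in a coherent state adds a term $g^\dagger L+L^\dagger g$ to the Hamiltonian, with $g$ a complex vector. We write this term as $u^T\Theta x$, so that it adds $u$ to the drift of $x$. The possible values of $u$ form the subspace $\mathcal{U}={\rm range}\,D$. An \emph{input} is a locally bounded measurable function $u(t)\in\mathcal{U}$. We also define the subspace
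\[
\mathcal{U}_0=\{u\in\mathbb{R}^{2n}: u^T\Theta x\in{\rm span}_{\mathbb{C}}\{L_j\}\}\subset\mathcal{U}.
\]

\begin{definition}
The system is at \emph{positive temperature} if $\mathcal{U}_0=\mathcal{U}$, or equivalently if the span of the $L_j$ is closed under adjoints.
\end{definition}

This holds when each port is described by a pair
\begin{equation}\label{therm}
\sqrt{\kappa(1+\bar n)}\,a,\qquad\sqrt{\kappa\bar n}\,a^*,\qquad\bar n>0.
\end{equation}
The number $\bar n$ may be arbitrarily small and may differ between ports. It does not affect $\Gamma$.

For $H=\frac12x^TMx$ with $M$ real symmetric, let $A=\Theta(M+\Gamma)$. The characteristic function $\chi_t(c)=\tr(e^{ic^Tx}\Phi_t\rho)$ is
\begin{equation}\label{gauss}
\chi_t(c)=\chi_0(e^{tA^T}c)\exp\Big(-\tfrac12\int_0^tc^Te^{sA}De^{sA^T}c\,ds\Big).
\end{equation}
An input multiplies it by a phase independent of $\rho$. If $A$ is Hurwitz and $u=0$, then $\chi_t$ tends to a Gaussian function. By the quantum L\'evy continuity theorem \cite{CH}, every state then converges to one Gaussian state, weakly and hence in trace norm.

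We call $(A,\mathcal{V})$ \emph{controllable} if no proper $A$-invariant subspace contains the subspace $\mathcal{V}$. This is the Kalman rank condition. The next fact is known from the structure theory of linear quantum systems; e.g., see \cite{ZGPG}.

\begin{lemma}\label{Lkal}
If $A=\Theta(M+\Gamma)$ is Hurwitz, then $(A,\mathcal{U})$ is controllable.
\end{lemma}

\noindent\emph{Proof:}
We have $A\Theta+\Theta A^T=2\Theta\Gamma\Theta$. Therefore $\Theta=-2\int_0^\infty e^{tA}\Theta\Gamma\Theta e^{tA^T}dt$. The range of $\Theta\Gamma$ lies in $\mathcal{U}$, and $\Theta$ is invertible. \hfill$\Box$

\section{Sector Bounded Perturbations of the Hamiltonian} \label{sec:pert}
Fix $H_1=\frac12x^TMx$, a real $m\times2n$ matrix $C$ and a number $\gamma>0$. Put $k=4/\gamma$ and $B=\Theta C^T$. The components of $z=Cx$ need not commute.

\begin{definition}\label{DF}
The class $\mathcal{F}$ consists of the smooth functions $f:\mathbb{R}^m\to\mathbb{R}$ with $f(0)=0$, each of whose derivatives of order two or more is bounded, and such that for some $\delta\ge0$
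\begin{align}
&|\nabla f(y)|^2\le k\,y^T\nabla f(y)+\delta\quad\mbox{for all }y,\label{sector}\\
&|\nabla f(y)+\nabla f(-y)|=o(|y|)\quad\mbox{as }|y|\to\infty.\label{odd}
\end{align}
\end{definition}

With $w=\frac12\nabla f$ and $\delta=0$, (\ref{sector}) is the sector bound of \cite{JPU} at the level of symbols. We write $\Phi^{f,u}_t$ for the evolution with Hamiltonian
\[
H=H_1+f(Cx)^w+u(t)^T\Theta x.
\]
The quadratic forms in $\mathcal{F}$ are $\frac12y^T\Delta y$ with $\Delta$ in
\[
\mathcal{D}=\{\Delta=\Delta^T\in\mathbb{R}^{m\times m}:0\le\Delta\le kI\}.
\]
These are the perturbations $\mathcal{W}_2$ of \cite{JPU}, written in quadratures. Their drift matrices are $A_\Delta=A+B\Delta C$, and their evolutions with zero input are denoted by $\Phi^\Delta_t$. By (\ref{gauss}), robust mean square stability over $\mathcal{W}_2$ means exactly that every $A_\Delta$ is Hurwitz.

The associated classical Lur'e system is
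\begin{equation}\label{ode}
\dot\xi=A\xi+B\nabla f(C\xi)+u.
\end{equation}
For $\eta\in\mathbb{R}^m$, let $f_\eta(y)=f(\eta+y)-f(\eta)-y^T\nabla f(\eta)$.

\begin{lemma}\label{Lframe}
Let $f\in\mathcal{F}$ and let $\xi$ solve (\ref{ode}) with $\xi(0)=0$. Then $\Phi_t^{f,u}=\mathcal{T}_{\xi(t)}\Psi_t$, where $\Psi_t$ has coupling $L$ and Hamiltonian symbol
\begin{equation}\label{frame}
\tfrac12x^TMx+f_{C\xi(t)}(Cx).
\end{equation}
These symbols are admissible with bounds independent of $u$. In particular, for each state $\rho$, $\Psi_t\rho\to\rho$ as $t\to0$ uniformly in $u$.
\end{lemma}

\noindent\emph{Proof:}
Differentiate $\mathcal{T}_{-\xi(t)}\rho(t)$ for a regular solution and use (F2). This gives the generator with symbol (\ref{frame}), together with a constant drift $A\xi+B\nabla f(C\xi)+u-\dot\xi$, which vanishes. Uniqueness in Lemma \ref{Lwp} gives the identity. The bounds are uniform because $\nabla f_\eta(0)=0$ and the higher derivatives of $f_\eta$ are translates of those of $f$. The last claim follows from (\ref{duh}) with a constant path, and density. \hfill$\Box$

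Fix $f\in\mathcal{F}$. The maps $y\mapsto\nabla f(sy)/s$ have a common Lipschitz constant. Along some sequence $s_j\to\infty$, they converge locally uniformly to a map $\varphi$. By (\ref{sector}) and (\ref{odd}),
\begin{equation}\label{phi}
|\varphi(y)|^2\le k\,y^T\varphi(y),\qquad\varphi(-y)=-\varphi(y).
\end{equation}
Let $Y\subset\mathbb{R}^m$ be a subspace. Let $\eta$ be a centered Gaussian vector in $Y$ whose covariance $\Sigma$ is positive definite on $Y$. Define $K_\Sigma:Y\to\mathbb{R}^m$ by
\begin{equation}\label{stein}
K_\Sigma y=\mathbb{E}[\varphi(\eta)\,\eta^T\Sigma^{-1}y]=\lim_j\mathbb{E}[\nabla^2f(s_j\eta)]y.
\end{equation}
The second equality is Gaussian integration by parts. Let $\mathcal{K}_Y$ be the closed convex hull of the maps $K_\Sigma$.

\begin{lemma}\label{Lsel}
For every $Y$ there is a $\Delta\in\mathcal{D}$ whose restriction to $Y$ belongs to $\mathcal{K}_Y$.
\end{lemma}

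\noindent\emph{Proof:}
We may assume $Y\ne\{0\}$. By the last expression in (\ref{stein}), $\mathcal{K}_Y$ is compact, and the compression $Q_K$ of each $K\in\mathcal{K}_Y$ to $Y$ is symmetric. For $\Sigma\ge0$ on $Y$ with unit trace, let
\[
J(K,\Sigma)=\tr[\Sigma(kQ_K-K^TK)].
\]
This is concave in $K$ and linear in $\Sigma$. If $\Sigma>0$, then $K_\Sigma\eta$ is the orthogonal projection of $\varphi(\eta)$ onto the linear functions of $\eta$. Hence
\begin{align*}
J(K_\Sigma,\Sigma)&=\mathbb{E}[k\,\eta^TK_\Sigma\eta-|K_\Sigma\eta|^2]\\
&\ge\mathbb{E}[k\,\eta^T\varphi(\eta)-|\varphi(\eta)|^2]\ge0.
\end{align*}
By continuity, $\max_KJ(K,\Sigma)\ge0$ also for singular $\Sigma$. The minimax theorem gives one $K\in\mathcal{K}_Y$ with $J(K,\Sigma)\ge0$ for all $\Sigma$. Thus $K^TK\le kQ$, where $Q=Q_K$.

We finish with Krein's extension \cite{Kr}. Let $\Delta=KQ^+K^T$, with $Q^+$ the pseudoinverse. Since $\ker Q\subset\ker K$, we have $\Delta y=KQ^+Qy=Ky$ for $y\in Y$. Moreover, $\Delta\ge0$ and $\|\Delta\|=\|(Q^+)^{1/2}K^TK(Q^+)^{1/2}\|\le k$. \hfill$\Box$

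\begin{lemma}\label{Ljump}
Let $f\in\mathcal{F}$, and suppose $(A_\Delta,\mathcal{V})$ is controllable for every $\Delta\in\mathcal{D}$. For any $\xi_0,\xi_1$ and $\epsilon>0$, some piecewise constant $u(t)\in\mathcal{V}$ steers (\ref{ode}) from $\xi_0$ to within $\epsilon$ of $\xi_1$ in time at most $\epsilon$.
\end{lemma}

\noindent\emph{Proof:}
Let $\mathcal{J}$ be the set of $v$ such that the conclusion holds with $\xi_1=\xi_0+\lambda v$, for all $\xi_0$, $\lambda\ge0$ and $\epsilon>0$. Concatenating inputs shows that $\mathcal{J}$ is a convex cone. So $V=\mathcal{J}\cap(-\mathcal{J})$ is a subspace. It contains $\mathcal{V}$, as one sees by applying $u=\lambda v/\tau$ for a time $\tau\to0$.

Let $v\in V$ and $F(v)=Av+B\varphi(Cv)$. Move the state approximately by $s_jv$, apply zero input for a time $\lambda/s_j$, and then move approximately by $-s_jv$. The vector field of (\ref{ode}) is globally Lipschitz, and at $s_jv$ it equals $s_j(F(v)+o(1))$. In the middle step the state therefore stays within $O(1)$ of $s_jv$, and it moves by $\lambda F(v)+o(1)$. Hence $F(v)\in\mathcal{J}$. Since $F$ is odd, it follows that $F(V)\subset V$.

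Apply Lemma \ref{Lsel} with $Y=CV$, and let $E:Y\to V$ be a linear right inverse of $C$. The vector $AE\eta+B\varphi(\eta)$ lies in $V$. Multiplying by $\eta^T\Sigma^{-1}y$ and taking expectations gives $AEy+BK_\Sigma y\in V$ for $y\in Y$. This passes to $\mathcal{K}_Y$, so $A_\Delta EY\subset V$. For $v\in V\cap\ker C$, we have $A_\Delta v=F(v)\in V$. Thus $A_\Delta V\subset V$, and controllability gives $V=\mathbb{R}^{2n}$. \hfill$\Box$

The next lemma shows that coherent inputs can make the nonlinear quantum system imitate a linear one from the same sector.

\begin{lemma}\label{Ldith}
Suppose $(A_\Delta,\mathcal{U})$ is controllable for every $\Delta\in\mathcal{D}$. For each $f\in\mathcal{F}$ there is a $\Delta\in\mathcal{D}$ such that, for every $T>0$, $\Phi^\Delta_T$ is a strong limit of channels $\Phi_T^{f,u_j}$ with piecewise constant inputs.
\end{lemma}

\noindent\emph{Proof:}
Take $Y={\rm range}\,C$ and $\Delta$ from Lemma \ref{Lsel}. For $y\in Y$, the total variation distance between the laws of $s_j\eta$ and $s_j\eta+ry$ tends to zero. Since $\nabla^2f$ is bounded,
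\[
\mathbb{E}f_{s_j\eta}(y)=\int_0^1(1-r)\,y^T\mathbb{E}[\nabla^2f(s_j\eta+ry)]y\,dr
\]
tends to $\frac12y^TK_\Sigma y$. The convergence is locally uniform on $Y$ by equicontinuity. Therefore $\frac12y^T\Delta y$ is a locally uniform limit on $Y$ of convex combinations of the functions $f_{C\xi}$. Given $j$, we can thus choose points $\xi_1,\dots,\xi_l$, with repetitions allowed, such that
\[
\Big|\frac1l\sum_{i=1}^lf_{C\xi_i}(y)-\tfrac12y^T\Delta y\Big|\le\frac1j,\quad y\in Y,\ |y|\le j.
\]

Divide $[0,T]$ into $d$ cycles of $l$ equal slots each. At the start of the $i$th slot of each cycle, use Lemma \ref{Ljump} to steer (\ref{ode}) to within $1/d$ of $\xi_i$, spending at most a fraction $1/d$ of the slot. Apply zero input for the rest of the slot. In the very last slot, use the target $0$ instead.

The function $f_\eta(y)$ is continuous, and it is bounded by a multiple of $|y|^2$ uniformly in $\eta$. So as $d\to\infty$, we have $\xi(T)\to0$ and
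\[
\int_0^tf_{C\xi(s)}(y)ds\to\frac tl\sum_{i=1}^lf_{C\xi_i}(y),
\]
uniformly for $t\le T$ and $|y|\le j$. Choose $d$ so that both errors are below $1/j$, and call the input $u_j$. Lemma \ref{Lwp}(b) applies to the symbols (\ref{frame}), and Lemma \ref{Lframe} completes the proof. \hfill$\Box$

\section{Reduction to the Linear Case} \label{sec:main}
The first theorem makes no assumption on the temperature. Its input depends on $f$ and need not be small.

\begin{theorem}\label{T1}
The following are equivalent.
\begin{enumerate}[(i)]
\item $A_\Delta$ is Hurwitz for every $\Delta\in\mathcal{D}$.
\item For every $f\in\mathcal{F}$ there are an input $u$, times $t_j\to\infty$ and a state $\rho_*$ such that $\|\Phi^{f,u}_{t_j}\rho-\rho_*\|_1\to0$ for every state $\rho$.
\end{enumerate}
In this case $\rho_*$ can be taken Gaussian, and $\|\Phi^{f,u}_t(\rho-\rho')\|_1\to0$ as $t\to\infty$ for all states $\rho,\rho'$.
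\end{theorem}

\noindent\emph{Proof:}
Assume (i). By Lemma \ref{Lkal}, Lemma \ref{Ldith} applies. Let $\rho_*$ be the Gaussian limit state of the resulting $\Phi^\Delta$. Suppose $u$ is defined on $[0,t_{j-1}]$, where $t_0=0$. The image of $\mathcal{E}_j$ at time $t_{j-1}$ is compact. For some $T\ge1$, the channel $\Phi^\Delta_T$ takes this image to within $1/j$ of $\rho_*$. By Lemma \ref{Ldith}, we can extend $u$ up to $t_j=t_{j-1}+T$ so that $\Phi^{f,u}_{t_j}\mathcal{E}_j$ is within $2/j$ of $\rho_*$. The union of the $\mathcal{E}_j$ is dense in the states, so (ii) holds. The final claim follows because the trace distance is nonincreasing.

Conversely, suppose (ii) holds for $f=\frac12y^T\Delta y$ and $A_\Delta$ is not Hurwitz. Then $\|e^{t_jA_\Delta}\|\ge1$, so there are $|v_j|\le1$ such that $e_j=e^{t_jA_\Delta}v_j$ is a unit vector. Pass to a subsequence with $e_j\to e$. By (\ref{gauss}),
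\[
\Phi_{t_j}^{f,u}\mathcal{T}_{v_j}\rho=\mathcal{T}_{e_j}\Phi_{t_j}^{f,u}\rho.
\]
The states $\mathcal{T}_{v_j}\rho$ lie in a compact set, so the limit is $\rho_*=\mathcal{T}_e\rho_*$. The law of $e^Tx$ in $\rho_*$ is then invariant under a unit shift, which is impossible. \hfill$\Box$

At positive temperature, the noise explores all of the inputs used above.

\begin{theorem}\label{T2}
Consider the following statements.
\begin{enumerate}[(i)]
\item $(A_\Delta,\mathcal{U}_0)$ is controllable for every $\Delta\in\mathcal{D}$.
\item $\Phi^{f,u}_t\rho$ is faithful for every $f\in\mathcal{F}$, input $u$, time $t>0$ and state $\rho$.
\end{enumerate}
Then (i) implies (ii). At positive temperature they are equivalent, and both hold if every $A_\Delta$ is Hurwitz. Under (ii), each $\Phi^{f,0}$ has at most one stationary state. If this exists, every state converges to it in trace norm.
\end{theorem}

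\noindent\emph{Proof:}
Assume (i). We first show that if $u'(s)-u(s)\in\mathcal{U}_0$ and $0\le X\le I$, then
\begin{equation}\label{harn}
(\tr X\Phi_t^{f,u'}\rho)^2\le e^{c\int_0^t|u'-u|^2ds}\,\tr X\Phi_t^{f,u}\rho.
\end{equation}
Let $e_i$ be an orthonormal basis of $\mathcal{U}_0$, and put $\ell_i=e_i^T\Theta x$. Then $\ell=ZL$ for a complex matrix $Z$. Choose $\nu>0$ with $\nu Z^\dagger Z\le I$. The generator is unchanged if $L$ is replaced by the two vectors $\sqrt\nu\,\ell$ and $(I-\nu Z^\dagger Z)^{1/2}L$. This remains true after truncation.

In the truncated system, the self-adjoint couplings $\sqrt\nu\,\Pi_R\ell_i\Pi_R$ arise by averaging the random Hamiltonian $\sqrt\nu\sum_i\dot b_i\Pi_R\ell_i\Pi_R$. Here $b$ is a standard Brownian motion, and the equation is read in the Stratonovich sense. Thus the truncated version of $\tr X\Phi_t^{f,u}\rho$ is $\mathbb{E}\,\psi(b)$, for a functional $0\le\psi\le1$. Replacing $u$ by $u'$ shifts $b_i$ by $\nu^{-1/2}\int e_i^T(u'-u)ds$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give (\ref{harn}) with $c=1/\nu$ for the truncated system. Now let $R\to\infty$.

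Let $\phi$ lie in the kernel of $\rho_t=\Phi_t^{f,u}\rho$, and fix $v\in\mathbb{R}^{2n}$. Lemma \ref{Ljump} gives an input in $\mathcal{U}_0$ which steers $0$ to within $\epsilon$ of $v$ in a time $\tau\le\epsilon$. Add it to $u$ on $[t-\tau,t]$ to obtain $u'$. By Gronwall's inequality, the presence of $u$ changes the endpoint by $O(\epsilon)$. Lemma \ref{Lframe}, applied from time $t-\tau$, shows that $\Phi_t^{f,u'}\rho\to\mathcal{T}_v\rho_t$ as $\epsilon\to0$. By (\ref{harn}), $\phi$ lies in the kernel of $\mathcal{T}_v\rho_t$. The kernel of $\rho_t$ is therefore a proper closed subspace invariant under all displacements. These act irreducibly, so the kernel is zero. This proves (ii).

Now let $\mathcal{U}_0=\mathcal{U}$. The Hurwitz claim is Lemma \ref{Lkal}. If $(A_\Delta,\mathcal{U})$ is not controllable, there is a $c\ne0$ with $De^{sA_\Delta^T}c=0$ for all $s$. By (\ref{gauss}), the law of $c^Tx$ in $\Phi^\Delta_t\rho$ is the law of $c^Te^{tA_\Delta}x$ in $\rho$. We can choose $\rho$ so that this law is supported on a half line. Then (ii) fails.

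The trace distance between two states equals $2$ only if their supports are orthogonal. Applying this to the positive and negative parts of $\sigma$, we see that (ii) implies
\begin{equation}\label{strict}
\|\Phi_t^{f,u}\sigma\|_1<\|\sigma\|_1\quad\mbox{if }\sigma=\sigma^*\ne0,\ \tr\sigma=0.
\end{equation}
This gives uniqueness. Let $\rho_*$ be stationary, and hence faithful. If $\rho\le c\rho_*$ for some $c$, the orbit of $\rho$ stays in the compact set $\{0\le\sigma\le c\rho_*\}$. Its distance to $\rho_*$ is nonincreasing. So each limit point $\sigma$ of $\Phi_t^{f,0}\rho-\rho_*$ satisfies $\|\Phi^{f,0}_1\sigma\|_1=\|\sigma\|_1$, and it vanishes by (\ref{strict}). Such states $\rho$ are dense because $\rho_*$ is faithful. \hfill$\Box$

\section{Convergence under the Popov Condition} \label{sec:popov}
In quadratures, the transfer function of \cite{JPU} is $G(s)=2C(sI-A)^{-1}B$. The \emph{Popov condition} requires that $A$ is Hurwitz and that, for some $\theta\ge0$,
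\begin{equation}\label{popov}
\gamma I-(1+i\theta\omega)G(i\omega)-(1-i\theta\omega)G(i\omega)^\dagger>0
\end{equation}
for all $\omega\in[-\infty,\infty]$.

A \emph{compact family} is a set $\mathcal{C}\subset\mathcal{F}$ which has a common $\delta$ and common derivative bounds, and is compact for locally uniform convergence. A single $f$ is an example. So is the set of all $f\in\mathcal{F}$ with prescribed bounds and $|\nabla f(y)+\nabla f(-y)|\le\delta$.

The bound (\ref{ms}) below adapts the Lyapunov argument of \cite{JPU,Pet}.

\begin{lemma}\label{Lms}
Suppose the Popov condition holds. Then every $A_\Delta$ is Hurwitz. For each compact family $\mathcal{C}$ and each $\bar u\ge0$, there are $c_1,c_2,c_3>0$ and a bounded function $r(t)\to0$ such that
\begin{align}
\tr\Lambda\Phi_t^{f,u}\rho&\le c_1e^{-c_2t}\tr\Lambda\rho+c_3,\label{ms}\\
\|\Phi_t^{f,u}\sigma\|_\Lambda&\le r(t)\|\sigma\|_\Lambda+2c_3\|\sigma\|_1\label{LY}
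\end{align}
for all $f\in\mathcal{C}$, $|u|\le\bar u$, states $\rho$ and self-adjoint $\sigma$.
\end{lemma}

\noindent\emph{Proof:}
By the Kalman--Yakubovich--Popov lemma \cite{Ran}, there are $P=P^T$ and $\epsilon>0$ with
\[
(2Px+\theta C^Tw)^T(Ax+Bw)+w^T(Cx-w/k)\le-\epsilon|x|^2
\]
for all real $x,w$. Taking $w=0$ shows that $P>0$. Taking $w=\Delta Cx$ shows that $P+\frac\theta2C^T\Delta C$ is a Lyapunov matrix for $A_\Delta$.

Let $v=x^TPx+\theta f(Cx)$. By (\ref{sector}), $f(y)\ge-c(1+|y|)$. Hence (F1) and (F3) show that $v^w$ plus a constant lies between two positive multiples of $\Lambda$. The operator $f(Cx)^w$ commutes with itself, and $CB$ is antisymmetric. So by (F2), the exact symbol of $\mathcal{G}(v^w)$ is
\[
\nabla v^T(Ax+B\nabla f(Cx)+u)+\tfrac12\tr(D\nabla^2v).
\]
Its second derivatives are in $S^1$, and it is at most $-\epsilon|x|^2+c(1+|x|)$. Then (F3) gives $\mathcal{G}(v^w)\le-c_2v^w+c'$. This proves (\ref{ms}) for regular states, and hence for all states by approximation.

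Put $e=c_1e^{-c_2t}$ and $\Lambda'=e\Lambda+c_3$. The Jordan decomposition of $\Lambda'^{1/2}\sigma\Lambda'^{1/2}$ gives $\sigma=\sigma_+-\sigma_-$ with $\sigma_\pm\ge0$ and $\tr\Lambda'(\sigma_++\sigma_-)=\|\sigma\|_{\Lambda'}$. By (\ref{ms}), $\|\Phi_t^{f,u}\sigma\|_\Lambda\le\|\sigma\|_{\Lambda'}$. With $\Pi=\Pi_{c_3/e}$, write
\[
\sigma=\Pi\sigma\Pi+(1-\Pi)\sigma+\Pi\sigma(1-\Pi).
\]
We have $\Pi\Lambda'\le2c_3$, $(1-\Pi)\Lambda'\le2e\Lambda$ and $\Lambda'\le(e+c_3)\Lambda$. This gives (\ref{LY}) with $r=2\sqrt{2e(e+c_3)}$. \hfill$\Box$

\begin{theorem}\label{T3}
Suppose the Popov condition holds and the system is at positive temperature. For each compact family $\mathcal{C}$ and each $\bar u\ge0$, there are $c,\mu>0$ such that
\begin{equation}\label{exp}
\|\Phi_t^{f,u}\rho-\Phi_t^{f,u}\rho'\|_\Lambda\le ce^{-\mu t}\|\rho-\rho'\|_\Lambda
\end{equation}
for all $f\in\mathcal{C}$, inputs $|u|\le\bar u$, times $t\ge0$ and states $\rho,\rho'$ of finite energy. For $u=0$ there is a unique stationary state, and it is faithful and has finite energy.
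\end{theorem}

\noindent\emph{Proof:}
We combine two norms, as in \cite{HM}. Choose $T>0$ with $r(T)\le1/4$, and let $R=8c_3$. Consider the triples $(f,u,\sigma)$ where $f\in\mathcal{C}$, $|u|\le\bar u$ on $[0,T]$, and $\sigma$ is self-adjoint and traceless with $\|\sigma\|_1=1$ and $\|\sigma\|_\Lambda\le R$. They form a compact metrizable set when $u$ has the weak-$*$ topology. By Lemma \ref{Lwp}(b), $\|\Phi_T^{f,u}\sigma\|_1$ is continuous on this set. By Theorem \ref{T2} and (\ref{strict}), it is at most $1-\alpha$ for some $\alpha\in(0,1)$.

Let $\beta=\alpha/(4c_3)$ and $\|\sigma\|_*=\|\sigma\|_1+\beta\|\sigma\|_\Lambda$. Take $\sigma$ self-adjoint and traceless. If $\|\sigma\|_\Lambda\le R\|\sigma\|_1$, then (\ref{LY}) gives
\[
\|\Phi_T^{f,u}\sigma\|_*\le(1-\alpha/2)\|\sigma\|_1+\tfrac14\beta\|\sigma\|_\Lambda.
\]
Otherwise it gives
\[
\|\Phi_T^{f,u}\sigma\|_*\le\|\sigma\|_1+\tfrac12\beta\|\sigma\|_\Lambda\le\frac{1+\beta R/2}{1+\beta R}\|\sigma\|_*.
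\]
So each interval of length $T$ contracts $\|\cdot\|_*$ by a fixed factor. Iteration, with (\ref{LY}) on the last partial interval, proves (\ref{exp}). For $u=0$, (\ref{ms}) and (\ref{exp}) show that $\Phi_t^{f,0}\rho$ is Cauchy in $\|\cdot\|_\Lambda$. Its limit is stationary, and Theorem \ref{T2} gives the rest. \hfill$\Box$

We now allow vacuum inputs. The inputs of Theorem \ref{T1} may be large, but the evolution depends analytically on their amplitude even when $f$ is not analytic. Let $\mathcal{X}$ be the complex Banach space with norm $\|\cdot\|_\Lambda$.

\begin{lemma}\label{Lan}
For $f\in\mathcal{F}$ and a piecewise constant input $u$ on $[0,T]$, the map $\varepsilon\mapsto\Phi_T^{f,\varepsilon u}$ extends to an entire function with values in the bounded operators on $\mathcal{X}$.
\end{lemma}

\noindent\emph{Proof:}
Write $\ell=u^T\Theta x=g^\dagger L+L^\dagger g$ with $g(t)$ bounded, and work first with truncated operators. The evolution is then entire in $\varepsilon=\alpha+i\beta$. Its generator is $\mathcal{G}_*+\beta[\ell,\cdot]$, where $\mathcal{G}_*$ and $H$ correspond to the real input $\alpha u$.

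On the direct sum of two copies of the Hilbert space, take the block diagonal coefficients
\[
L_\pm=L\mp\beta g,\qquad H_\pm=H\mp\tfrac{i\beta}2(g^\dagger L-L^\dagger g).
\]
Expanding the master equation shows that its $(+,-)$ block has generator $\mathcal{G}_*+\beta[\ell,\cdot]-2\beta^2|g|^2$. Each diagonal block is the original truncated system with a modified real input, so it satisfies (\ref{mom}).

By polar decomposition of $\Lambda^{1/2}\sigma\Lambda^{1/2}$, any $\sigma\in\mathcal{X}$ is the $(+,-)$ block of a positive operator whose diagonal blocks each have energy $\|\sigma\|_\Lambda$. For a positive operator, the $\|\cdot\|_\Lambda$ norm of this block is at most the geometric mean of the two energies. The truncated evolutions are therefore bounded on $\mathcal{X}$, uniformly in $R$ and locally uniformly in $\varepsilon\in\mathbb{C}$. For real $\varepsilon$ they converge strongly on $\mathcal{X}$, by Lemma \ref{Lwp}(a) and density. Vitali's theorem gives a strongly holomorphic limit, which is then holomorphic in operator norm. \hfill$\Box$

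We use two standard results. By Hennion's theorem \cite{Hen}, a channel $\Phi$ which is bounded on $\mathcal{X}$ has essential spectral radius less than one if $\|\Phi^j\sigma\|_\Lambda\le r\|\sigma\|_\Lambda+c\|\sigma\|_1$ for some $j$ and some $r<1$. This uses compactness of the unit ball of $\mathcal{X}$ in trace norm. By the analytic Fredholm theorem \cite[App.~D]{Zw}, a holomorphic family of Fredholm operators on a connected open subset of $\mathbb{C}$ which is invertible at one point is invertible outside a closed discrete set.

\begin{theorem}\label{T4}
Suppose the Popov condition holds, with no assumption on the temperature, and let $\mathcal{C}$ be a compact family. There are $T>0$ and a single $T$-periodic piecewise constant input $u$ with the following property. For each $f\in\mathcal{C}$, and each real $\varepsilon$ outside a closed discrete set depending on $f$, the system with input $\varepsilon u$ has exactly one $T$-periodic solution and satisfies (\ref{exp}), with $c,\mu$ depending on $f$ and $\varepsilon$. In particular, this holds for all sufficiently small $\varepsilon\ne0$.
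\end{theorem}

\noindent\emph{Proof:}
We first construct an input which works at $\varepsilon=1$. Take $c_3$ and $r$ from Lemma \ref{Lms} with $\bar u=0$, and let $R=16c_3$. For each $f\in\mathcal{C}$, Theorem \ref{T1} gives a piecewise constant input of finite duration under which the image of $\mathcal{E}_R$ has diameter less than $2/R$. By Lemma \ref{Lwp}(b), this input works on a neighborhood of $f$. So finitely many inputs suffice for all of $\mathcal{C}$.

Follow each of them by a pause with zero input. By (\ref{mom}) and (\ref{ms}), the pause can be chosen so that the input and pause together map $\mathcal{E}_R$ into itself for every $f\in\mathcal{C}$. Concatenate these pieces. For every $f\in\mathcal{C}$, the resulting channel $\Phi'$ maps $\mathcal{E}_R$ to a set of diameter less than $2/R$.

A nonzero self-adjoint traceless $\sigma\in\mathcal{X}$ can be written as $a(\rho-\rho')$, with states $\rho,\rho'$ and $\|\sigma\|_\Lambda=a\tr\Lambda(\rho+\rho')$. If both states are in $\mathcal{E}_R$, then $\|\Phi'\sigma\|_1\le2a/R$. Otherwise $\|\Phi'\sigma\|_1\le2a$ and $\|\sigma\|_\Lambda\ge aR$. In both cases $\|\Phi'\sigma\|_1\le(2/R)\|\sigma\|_\Lambda$. By (\ref{mom}), $\Phi'$ is bounded on $\mathcal{X}$ uniformly over $\mathcal{C}$. After one more sufficiently long pause, (\ref{LY}) therefore gives
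\begin{equation}\label{half}
\|\Phi_T^{f,u}\sigma\|_\Lambda\le\tfrac12\|\sigma\|_\Lambda,
\end{equation}
where $T$ is the total duration. Extend $u$ periodically.

Fix $f$, and write $\Phi_\varepsilon=\Phi_T^{f,\varepsilon u}$. Two uncoupled copies of the system again satisfy Definition \ref{DF} and the Popov condition. Their period map is $\Phi_\varepsilon\otimes\Phi_\varepsilon$. For real $\varepsilon$, apply (\ref{LY}) with $\bar u=|\varepsilon|\sup|u|$ to the real and imaginary parts of $\sigma$. It follows that $\Phi_\varepsilon$ and $\Phi_\varepsilon\otimes\Phi_\varepsilon$ are power bounded and have essential spectral radius less than one. Hence $I-\Phi_\varepsilon\otimes\Phi_\varepsilon$ is Fredholm of index zero on the traceless part of the weighted space of the two copies. By Lemma \ref{Lan}, it is a holomorphic Fredholm family on a connected neighborhood of the real axis.

By (\ref{half}) and density, $\Phi_1^j\sigma\to(\tr\sigma)\rho_*$ for some state $\rho_*$ and every trace class $\sigma$. The same holds for $\Phi_1\otimes\Phi_1$ with $\rho_*\otimes\rho_*$, since products span a dense subspace. So the Fredholm family is injective, and hence invertible, at $\varepsilon=1$. It is therefore invertible for all real $\varepsilon$ outside a closed discrete set.

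For such an $\varepsilon$, suppose $\Phi_\varepsilon\sigma=\lambda\sigma$ with $|\lambda|=1$ and $\sigma\in\mathcal{X}$ traceless. Then $\sigma\otimes\sigma^*$ is a traceless fixed point of $\Phi_\varepsilon\otimes\Phi_\varepsilon$. It lies in the weighted space, because the weight of the two copies is at most $\Lambda\otimes\Lambda$. Thus $\sigma=0$. The spectral radius of $\Phi_\varepsilon$ on the traceless part of $\mathcal{X}$ is consequently less than one. This gives (\ref{exp}) and a fixed state of $\Phi_\varepsilon$. By density, this state attracts every state, so it is unique. \hfill$\Box$

\begin{observation}
Condition (\ref{odd}) is used only to obtain $F(V)\subset V$ in Lemma \ref{Ljump}. It can be dropped there if the range of $B$ lies in $\mathcal{V}$. In that case $F(\pm v)\in\mathcal{J}$ gives $\pm Av\in\mathcal{J}$, and hence $F(v)\in V$. With $\mathcal{V}=\mathcal{U}$, this covers perturbations which involve only modes attached to ports.
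\end{observation}

\section{Illustrative Example} \label{sec:example}
Take a chain of $n\ge2$ cavities with a port at one end,
\[
H_0=\sum_{j=1}^{n-1}(a_j^*a_{j+1}+a_{j+1}^*a_j),\qquad L=\sqrt\kappa\,a_1,\quad\kappa>0.
\]
The system is passive, and no eigenvector of the hopping matrix vanishes at the first site. So its drift matrix is Hurwitz.

Add a perturbation $f_0^w$, where $f_0$ is smooth with bounded derivatives of order two and higher, $f_0(0)=0$ and $\nabla f_0(x)=o(|x|)$. Josephson terms of any strength in any of the cavities are allowed. Put $C=I$, $H_1=H_0-\frac k4x^Tx$ and $f=f_0+\frac k4|x|^2$. Then (\ref{sector}) reads $|\nabla f_0|^2\le\frac{k^2}4|x|^2+\delta$, so $f\in\mathcal{F}$ for every $k>0$. As $k\to0$, $G$ stays bounded on the imaginary axis and $\gamma\to\infty$. Hence the Popov condition holds with $\theta=0$ for small $k$.

Now let $|j\rangle=a_j^*|0\rangle$ and choose, up to a constant,
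\[
f_0^w=-|n-1\rangle\langle n|-|n\rangle\langle n-1|.
\]
This operator has a Schwartz symbol, so it is covered by the preceding paragraph. Both $|0\rangle$ and $|n\rangle$ are annihilated by $H_0+f_0^w$ and by $L$. With vacuum input there are therefore two orthogonal stationary states. This shows that the temperature assumption cannot be removed from Theorem \ref{T3}.

Replacing the port by (\ref{therm}) leaves $A$ and $G$ unchanged. By Theorem \ref{T3}, any $\bar n>0$ gives a unique stationary state and exponential convergence. By Theorem \ref{T4}, at $\bar n=0$ a suitable periodic coherent input of arbitrarily small amplitude gives exponential convergence to a unique periodic solution. Both conclusions hold for every $f_0$ above.

\section{Conclusions} \label{sec:concl}
For smooth, asymptotically even, sector bounded perturbations with bounded higher derivatives, the quadratic perturbations decide whether every system in the class can be reset through its ports. At positive temperature they also decide whether all states become faithful. For this class, the quantum Popov condition then gives exponential convergence of the state, at positive temperature or under a suitable weak periodic input. We have not obtained explicit rates, and we do not know whether (\ref{odd}) can be removed in general.

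\begin{thebibliography}{99}
\bibitem{JPU} M. R. James, I. R. Petersen and V. Ugrinovskii, ``A Popov stability condition for uncertain linear quantum systems,'' arXiv:1303.1654, 2013.
\bibitem{Fitts} R. E. Fitts, ``Two counterexamples to Aizerman's conjecture,'' \emph{IEEE Trans. Automat. Control}, vol. 11, 1966.
\bibitem{PUJ} I. R. Petersen, V. Ugrinovskii and M. R. James, ``Robust stability of uncertain quantum systems,'' arXiv:1203.2676, 2012.
\bibitem{Pet} I. R. Petersen, ``Quantum Popov robust stability analysis of an optical cavity containing a saturated Kerr medium,'' arXiv:1304.5384, 2013.
\bibitem{SVP} A. Kh. Sichani, I. G. Vladimirov and I. R. Petersen, ``Robust mean square stability of open quantum stochastic systems with Hamiltonian perturbations in a Weyl quantization form,'' arXiv:1503.02122, 2015.
\bibitem{FM} F. Fagnola and C. Mora, ``On the relationship between a quantum Markov semigroup and its representation via linear stochastic Schr\"odinger equations,'' arXiv:1405.6374, 2014.
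\bibitem{FG1} F. Fagnola and F. Girotti, ``Irreducibility of quantum Markov semigroups, uniqueness of invariant states and related properties,'' arXiv:2512.11517, 2025.
\bibitem{FG2} F. Fagnola and F. Girotti, ``Irreducibility and regularisation properties of Gaussian quantum Markov semigroups,'' arXiv:2609.01547, 2026.
\bibitem{AFN} A. Arnold, F. Fagnola and L. Neumann, ``Quantum Fokker--Planck models: the Lindblad and Wigner approaches,'' arXiv:0806.2984, 2008.
\bibitem{AGG} A. Arnold, I. M. Gamba, M. P. Gualdani, S. Mischler, C. Mouhot and C. Sparber, ``The Wigner--Fokker--Planck equation: stationary states and large time behavior,'' arXiv:1010.2791, 2010.
\bibitem{ZS} G. Zames and N. A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 21, 1976.
\bibitem{VKL} L. Viola, E. Knill and S. Lloyd, ``Dynamical decoupling of open quantum systems,'' \emph{Phys. Rev. Lett.}, vol. 82, 1999.
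\bibitem{Hepp} K. Hepp, ``The classical limit for quantum mechanical correlation functions,'' \emph{Comm. Math. Phys.}, vol. 35, 1974.
\bibitem{JK} V. Jurdjevic and I. Kupka, ``Polynomial control systems,'' \emph{Math. Ann.}, vol. 272, 1985.
\bibitem{Cau} T. K. Caughey, ``Equivalent linearization techniques,'' \emph{J. Acoust. Soc. Amer.}, vol. 35, 1963.
\bibitem{Zw} M. Zworski, \emph{Semiclassical Analysis}. American Mathematical Society, 2012.
\bibitem{CH} C. D. Cushen and R. L. Hudson, ``A quantum-mechanical central limit theorem,'' \emph{J. Appl. Probab.}, vol. 8, 1971.
\bibitem{ZGPG} G. Zhang, S. Grivopoulos, I. R. Petersen and J. E. Gough, ``The Kalman decomposition for linear quantum systems,'' \emph{IEEE Trans. Automat. Control}, vol. 63, 2018.
\bibitem{Kr} M. G. Krein, ``The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I,'' \emph{Mat. Sbornik}, vol. 20, 1947.
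\bibitem{Ran} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Systems Control Lett.}, vol. 28, 1996.
\bibitem{HM} M. Hairer and J. C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{Hen} H. Hennion, ``Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens,'' \emph{Proc. Amer. Math. Soc.}, vol. 118, 1993.
\end{thebibliography}

\end{document}
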